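# Globally Convexized Filled Functions without Threshold Parameters and without Spurious Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth globally convexized filled functions of Lucidi and Piccialli work only when two parameters pass thresholds that depend on the objective function, and they admit a spurious local minimizer at or near a prefixed point $x_0$. We remove both restrictions for continuously differentiable objectives that are coercive or are minimized on a box. The new functions evaluate the objective at one trial point, which coincides with their argument outside an arbitrarily small ball around $x_0$. If the current minimizer is not global, then $x_0$ is not a local minimizer, and every other stationary point has a better trial point. Convergent descent methods with suitably bounded steps find such a point, provided they never land exactly on $x_0$. For $n\ge2$ variables and Lipschitz gradients, the gradient method applied to one of these functions needs $O(\Delta^{-n/2})$ evaluations, where $\Delta$ is the optimality gap. This order is optimal.

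**Key words:** Filled functions; Global optimization; Descent methods; Evaluation complexity

## 1. Introduction

A filled function is an auxiliary function whose local minimization should lead from a local minimizer $x_1^*$ of $f$ to a point with a lower value (Ge, 1990). Ge and Qin (1990) proposed coercive filled functions, and Lucidi and Piccialli (2002) obtained continuously differentiable ones, such as
$$V(x,\tau,\rho)=\eta\big(\tfrac12\|x-x_0\|^2\big)+\varphi\big(\tau[f(x)-f(x_1^*)+\rho]\big).$$
Their main results (Theorems 3 and 5, and Theorems 6 and 7 for a box) require $0<\rho<f(x_1^*)-\min f$ and a sufficiently large $\tau$. They assert that:

(A) in a given level set, the only stationary point with $f\ge f(x_1^*)$ is a local minimizer at or near the prefixed point $x_0$;

(B) the global minimizers of the filled function satisfy $f<f(x_1^*)$.

Three difficulties remain, the first two of which are pointed out in that paper:

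- the admissible values of the parameters depend on unknown features of $f$;
- a local minimization may be trapped by the minimizer near $x_0$;
- there is no bound on the work needed to escape from $x_1^*$.

Later research has addressed these points separately. Zhu (2004) gives a randomized filled function algorithm that converges with probability one. The global descent function of Ng et al. (2010) has its local minimizers near better minimizers of $f$, for suitable parameter values. Parameter-free formulas have been proposed, for example by Ma et al. (2010) and, in a continuously differentiable version, by Wang et al. (2025). That route has a limit: by Theorem 7(a) below, no fixed continuously differentiable formula in $x$ and $f(x)$ has both (A) and (B) for all polynomial objectives. In a different context, Sohl-Dickstein and Kawaguchi (2019) remove bad local minima when the optimal value is known, but only by moving them to infinity. We know of no filled function for which a single local minimization has been proved to succeed from an arbitrary starting point.

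We overcome all three difficulties with the function
$$U(x)=\|x-x_0\|^4+\|x-x_0\|^3\,\varphi\big(f(\xi(x))-f(x_1^*)\big),\qquad\text{for instance with }\varphi(t)=\min\{t,0\}^3 .$$
The *trial point* $\xi(x)$ is explicit and independent of $f$. It equals $x$ outside a ball centered at $x_0$, and it sweeps the whole feasible set as $x\to x_0$. Properties (A) and (B) are then read in terms of $f(\xi(x))$. If $x_1^*$ is not global, the trial point passes through the lower region infinitely often. This surrounds $x_0$ with infinitely many shells on which $U<U(x_0)$, so that $x_0$ is no longer a trap.

Scanning a domain along a dense curve is an old idea (Strongin and Sergeyev, 2000; Ziadi and Cherruault, 2000). The rate that we obtain is the classical rate of grid search. Our contribution is to place the scan inside a smooth coercive function, so that ordinary descent methods are forced to carry it out, and the gradient method does so at the optimal rate.

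Section 2 treats unconstrained problems and Section 3 treats box constraints. Section 4 bounds the cost of the escape. Section 5 shows which features of the construction are unavoidable.

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $d(z)=\min_{m\in\mathbb Z^n}|z-m|_\infty$. We keep the terminology of Ge and Qin (1990).

**DEFINITION.** A function on $\mathbb R^n$ is *globally convex* if it tends to $+\infty$ as $\|x\|\to\infty$.

## 2. A class of filled functions for unconstrained problems

Consider the problem
$$\min_{x\in\mathcal F} f(x),\tag{1}$$
where $\mathcal F=\mathbb R^n$ and $f$ is continuously differentiable and globally convex. Only the value of $f$ at $x_1^*$ will be used, so $x_1^*$ may be any feasible point.

Choose any $x_0\in\mathbb R^n$ and any $R>0$, and put $r=r(x)=\|x-x_0\|$. The construction uses two elementary functions.

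**ASSUMPTION 2.1.**

(i) $\varphi\in C^1(\mathbb R)$, with $\varphi(t)<0$ for $t<0$ and $\varphi(t)=0$ for $t\ge0$.

(ii) $\kappa\in C^1(0,\infty)$ is nonincreasing, $\kappa(r)=0$ for $r\ge R$, and $\kappa(r)\to\infty$ as $r\to0$.

(iii) $r^3\kappa'(r)\to0$ as $r\to0$.

None of these conditions involves $f$. Examples of $\kappa$ are:

- $\kappa_a(r)=\int_{\min\{r,R\}}^R(1-s/R)\,s^{-a}\,ds$ with $1\le a<3$, for which $r^m\kappa_a'(r)\to0$ whenever $m>a$;
- $\kappa(r)=\log\big(1+\max\{0,\log(R/r)\}^3\big)$, for which $r\kappa'(r)\to0$.

The direction of the sweep is
$$\omega=(1,\theta,\dots,\theta^{n-1}),\qquad \theta=2^{1/n},$$
so that $|\omega|_\infty<2$. The next lemma is a case of known filling-time estimates for linear flows on the torus (Bourgain et al., 1998; see Dumas and Fischler, 2021, for a review). We give a short proof for this $\omega$. Like that of Bounemoura (2016), it uses $n$ independent integer vectors close to the line $\mathbb R\omega$.

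**LEMMA 1.** *Let $q\ge1$ be an integer and let $z\in\mathbb R^n$. Every closed interval of length $2nq^{n-1}$ contains a number $t$ with $d(t\omega-z)\le 2n/q$.*

*Proof.* After subtracting a multiple of $\omega$ from $z$, we may assume that the interval starts at $0$. By Dirichlet's pigeonhole argument there are an integer $1\le\ell\le q^{n-1}$ and a vector $p\in\mathbb Z^n$ with
$$p=\ell\omega+e,\qquad p_1=\ell,\qquad |e|_\infty\le1/q .$$

Let $Av=(v_2,\dots,v_n,2v_1)$. Then $A\omega=\theta\omega$, $A^n=2I$, and $|A^je|_\infty\le2/q$ for $0\le j<n$. The polynomial $t^n-2$ is irreducible over $\mathbb Q$, so $g(A)$ is invertible for every nonzero rational polynomial $g$ of degree less than $n$. Since $p\ne0$, the integer vectors $p,Ap,\dots,A^{n-1}p$ are linearly independent.

Expand $z$ in this basis and discard the integer parts of the coefficients. Modulo $\mathbb Z^n$ we obtain
$$z\equiv\sum_{j=0}^{n-1}c_jA^jp=\Big(\ell\sum_{j=0}^{n-1}c_j\theta^j\Big)\omega+\sum_{j=0}^{n-1}c_jA^je,\qquad 0\le c_j<1 .$$
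The coefficient of $\omega$ lies in $[0,2nq^{n-1}]$, and the last sum has maximum norm at most $2n/q$. □

### 2.1. The filled function and its stationary points

Define maps $P$ and $Q$ by
$$P_i(z)=\tan(\pi z_i),\qquad Q_i(x)=\tfrac1\pi\arctan x_i ,\tag{2}$$
so that $P(Q(x))=x$. If some $z_i\in\frac12+\mathbb Z$, we put $P(z)=\infty$, with the conventions $f(\infty)=+\infty$ and $\varphi(+\infty)=0$. For $x\ne x_0$ let
$$Z(x)=Q(x)+\kappa(r)\,\omega,\qquad \xi(x)=P(Z(x)).$$
Thus $\xi(x)=x$ when $r\ge R$. The filled function is
$$U(x)=r^4+r^3\,\varphi\big(f(\xi(x))-f(x_1^*)\big)\quad(x\ne x_0),\qquad U(x_0)=0.\tag{3}$$

It is convenient to write $U(x)=r^4+r^3h(Z(x))$, where
$$h(z)=\varphi\big(f(P(z))-f(x_1^*)\big).$$
Since $f$ is globally convex, $h$ vanishes in a neighbourhood of each pole of $P$. Hence $h$ is continuously differentiable, $\mathbb Z^n$-periodic and nonpositive. In particular, $h$ and $\nabla h$ are bounded and $U\le r^4$. Moreover, $h\not\equiv0$ if and only if $x_1^*$ is not a global minimizer.

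**THEOREM 1.** *Under Assumption 2.1, $U$ is continuously differentiable and globally convex.*

*Proof.* For $x\ne x_0$ we have
$$\nabla U(x)=\big(4r^2+3r\,h(Z(x))\big)(x-x_0)+r^3\Big(DQ(x)^T+\frac{\kappa'(r)}{r}(x-x_0)\omega^T\Big)\nabla h(Z(x)).\tag{4}$$
This expression is continuous. As $r\to0$ it is $O(r^2+r^3|\kappa'(r)|)$, which tends to zero by Assumption 2.1(iii). Also $U=O(r^3)$, so $U$ is differentiable at $x_0$ with zero gradient. Finally, $U\ge r^4-r^3\max|h|$, which proves global convexity. □

We split $\mathcal F$ into
$$S_2=\{x\ne x_0:\ f(\xi(x))<f(x_1^*)\},\qquad S_1=\mathcal F\setminus S_2 .$$
The set $S_2$ is open, and it contains every point where $U<0$. Each $x\in S_2$ provides a feasible point $\xi(x)$ that is better than $x_1^*$.

**LEMMA 2.** *Suppose that Assumption 2.1 holds and that $x_1^*$ is not a global minimizer. Then there are $\varepsilon>0$ and numbers $t_j\to\infty$ such that $U<0$ on each shell*
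$$A_j=\{x\ne x_0:\ t_j\le\kappa(r(x))\le t_j+\varepsilon\}.$$
*Every neighbourhood of $x_0$ contains a sphere centered at $x_0$ that lies in one of these shells.*

*Proof.* There are $z^*\in\mathbb R^n$ and $\beta,\delta>0$ such that $h(z)\le-\beta$ whenever $d(z-z^*)\le3\delta$. Choose $\bar r\in(0,\beta)$ such that $|Q(x)-Q(x_0)|_\infty\le\delta$ for $r(x)\le\bar r$. Lemma 1, with $q\ge2n/\delta$, gives numbers $t_j>\kappa(\bar r)$ with $t_j\to\infty$ and
$$d\big(Q(x_0)+t_j\omega-z^*\big)\le\delta .$$

Put $\varepsilon=\delta/2$. If $x\in A_j$, then $r<\bar r$ and $|(\kappa(r)-t_j)\omega|_\infty\le\delta$. Therefore $d(Z(x)-z^*)\le3\delta$, and
$$U(x)\le r^3(r-\beta)<0 .$$
The last assertion holds because the equation $\kappa(r)=t_j$ has solutions, and these tend to $0$ as $j\to\infty$. □

We can now state the main result.

**THEOREM 2.** *Let Assumption 2.1 hold.*

*(a) The only stationary point of $U$ in $S_1$ is $x_0$.*

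*(b) If $x_1^*$ is not a global minimizer of $f$, then $x_0$ is not a local minimizer of $U$. The function $U$ attains a negative minimum, and all its local minimizers lie in $S_2$. Moreover, $U$ is not nonincreasing along any continuous path from another point to $x_0$.*

*(c) If $x_1^*$ is a global minimizer of $f$, then $U(x)=\|x-x_0\|^4$.*

*Proof.* (a) Let $x\in S_1\setminus\{x_0\}$. Then $h(Z(x))=0$. This is the maximum value of $h$, so $\nabla h(Z(x))=0$. By (3) and (4),
$$U(x)=r^4,\qquad \nabla U(x)=4r^2(x-x_0)\ne0 .\tag{5}$$

(b) By Lemma 2, $U$ takes negative values arbitrarily near $x_0$, so $x_0$ is not a local minimizer. By Theorem 1, $U$ attains its minimum, which is therefore negative. Local minimizers are stationary, and hence lie in $S_2$ by (a).

A path ending at $x_0$ along which $U$ is nonincreasing stays in $\{U\ge0\}$. If it starts at another point, it must cross a sphere on which $U<0$, which is impossible.

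(c) In this case $h\equiv0$. □

### 2.2. Descent methods

Theorem 2 shows that continuous descent cannot reach $x_0$ unless $x_1^*$ is global. A discrete method could still jump over the shells, or directly to $x_0$, so some control of the steps is needed. The usual conditions are enough.

**THEOREM 3.** *Suppose that Assumption 2.1 holds and that $x_1^*$ is not a global minimizer. Let $\{y_k\}\subset\mathcal F\setminus\{x_0\}$ satisfy $U(y_{k+1})\le U(y_k)$ and have a stationary accumulation point. Put $r_k=\|y_k-x_0\|$, and assume that one of the following conditions holds for all $k$, with constants $M,\gamma>0$ and $\sigma\in(0,1)$:*

*(i) $\|y_{k+1}-y_k\|\le M\|\nabla U(y_k)\|$;*

*(ii) $U(y_{k+1})\le U(y_k)-\gamma\|y_{k+1}-y_k\|^2$, and $r^2\kappa'(r)\to0$ as $r\to0$;*

*(iii) $r_{k+1}\ge\sigma r_k$, and $r\kappa'(r)\to0$ as $r\to0$.*

*Then infinitely many $y_k$ lie in $S_2$. In cases (ii) and (iii), $x_0$ is not an accumulation point, and every stationary accumulation point lies in $S_2$.*

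*Proof.* We first show that $x_0$ cannot be an accumulation point if there are $m\ge1$ and $c>0$ such that $r^m\kappa'(r)\to0$ and
$$r_k-r_{k+1}\le c\,r_{k+1}^m\quad\text{whenever $k$ is large and $r_{k+1}$ is small.}\tag{6}$$

Suppose that it is one. By monotonicity, $U(y_k)\ge U(x_0)=0$ for all $k$. If (6) applies and $r_{k+1}<r_k$, the mean value theorem gives $s$ with $r_{k+1}<s<r_{k+1}+cr_{k+1}^m$ and
$$\kappa(r_{k+1})-\kappa(r_k)\le c\,s^m|\kappa'(s)| .$$
If $r_{k+1}\ge r_k$, the left side is nonpositive. Hence, with $\varepsilon$ as in Lemma 2, there are $K$ and $\hat r>0$ such that
$$\kappa(r_{k+1})-\kappa(r_k)\le\varepsilon\qquad\text{if }k\ge K\text{ and }r_{k+1}\le\hat r .$$

Take $t_j>\max\{\kappa(r_K),\kappa(\hat r)\}$. Since $\liminf r_k=0$, there is a first $k\ge K$ with $\kappa(r_{k+1})\ge t_j$. Then $\kappa(r_k)<t_j$ and $r_{k+1}<\hat r$, so $y_{k+1}\in A_j$. This gives $U(y_{k+1})<0$, a contradiction.

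In case (iii), condition (6) holds with $m=1$ and $c=1/\sigma-1$.

In case (ii), suppose that $x_0$ is an accumulation point. Then $U(y_k)$ decreases to $0$, and
$$\gamma\|y_{k+1}-y_k\|^2\le U(y_k)\le r_k^4 .$$
The first inequality shows that the steps tend to zero. Thus $r_k$ is small when $k$ is large and $r_{k+1}$ is small. For such $k$ we have $r_k-r_{k+1}\le r_k^2/\sqrt\gamma\le r_k/2$. Hence $r_k\le2r_{k+1}$, and (6) holds with $m=2$ and $c=4/\sqrt\gamma$. This is a contradiction.

In both cases, therefore, $x_0$ is not an accumulation point. By Theorem 2(a), the stationary accumulation points lie in the open set $S_2$, which consequently contains infinitely many $y_k$.

In case (i), suppose that $y_k\in S_1$ for all large $k$. Since $S_1$ is closed, the stationary accumulation point is $x_0$. By (5) and monotonicity, $r_k\to0$, and $r_k-r_{k+1}\le4Mr_k^3\le r_k/2$ for large $k$. So (6) holds with $m=3$ and $c=32M$, again a contradiction. □

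*Observation 1.* The gradient method with the Armijo rule and a fixed initial stepsize satisfies the step conditions in both (i) and (ii). Its iterates are bounded by Theorem 1, and its accumulation points are stationary (Bertsekas, 1999, Proposition 1.2.1). Quadratic sufficient decrease, as in (ii), is also the acceptance test of derivative-free methods such as that of Lucidi and Sciandrone (2002).

The step condition in (iii) can be enforced by limiting each step to length $(1-\sigma)r_k$. For any $y_0\ne x_0$, this also guarantees $y_k\ne x_0$.

## 3. Box constrained problems

Now let $\mathcal F=\{x:\ l_i\le x_i\le u_i,\ i=1,\dots,n\}$ in (1), with $l_i<u_i$. Let $f$ be continuously differentiable on a neighbourhood of $\mathcal F$. A point $x\in\mathcal F$ is stationary for $U$ if $\nabla U(x)^T(y-x)\ge0$ for all $y\in\mathcal F$.

**ASSUMPTION 3.1.** Assumption 2.1 holds, and the closed ball with center $x_0$ and radius $R$ lies in the interior of $\mathcal F$.

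We replace (2) by
$$P_i(z)=\frac{l_i+u_i}2+\frac{u_i-l_i}2\sin(2\pi z_i),\qquad Q_i(x)=\frac1{2\pi}\arcsin\frac{2x_i-l_i-u_i}{u_i-l_i},$$
and keep all the other definitions. Every trial point is feasible, and again $\xi(x)=x$ for $r\ge R$.

**THEOREM 4.** *Under Assumption 3.1, $U$ is continuously differentiable on $\mathcal F$, and the conclusions of Lemma 2 and of Theorems 2 and 3 hold for the box constrained problem.*

*Proof.* The function $h$ is again continuously differentiable, periodic and nonpositive. Since $P$ maps onto $\mathcal F$, we have $h\not\equiv0$ exactly when $x_1^*$ is not a global minimizer.

In the interior of $\mathcal F$ the map $Q$ is smooth, so the proof of Theorem 1 applies there. Near the boundary we have $r>R$, and
$$U(x)=r^4+r^3\varphi\big(f(x)-f(x_1^*)\big),$$
which is continuously differentiable. Since $\varphi=\varphi'=0$ on $[0,\infty)$, formula (5) also holds at the boundary points of $S_1$. For every $x\in S_1\setminus\{x_0\}$ we therefore have
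$$\nabla U(x)^T(x_0-x)=-4r^4<0,$$
so $x$ is not stationary.

The minimum of $U$ is attained by compactness. The remaining proofs are unchanged, with $S_2$ open relative to $\mathcal F$. □

*Observation 2.* Suppose that there are further constraints $g_i(x)\le0$, $i=1,\dots,p$, with $g_i\in C^1$, and that $x_1^*$ satisfies them. Assume that each feasible point is a limit of points of the box where all $g_i<0$. Multiply the second term of (3) by $\prod_i[-\varphi(g_i(\xi(x)))]$, and add the conditions $g_i(\xi(x))<0$ to the definition of $S_2$. The resulting $h$ has all the properties used above, so Theorem 4 remains valid, with $U$ still minimized over the box.

## 4. The cost of the escape

In this section $n\ge2$ and $\kappa=\kappa_a$ with $a=3-2/n$. The feasible set is $\mathbb R^n$ or a box, with the corresponding assumptions. For $L>0$, let $\mathcal C(L)$ be the class of objectives whose gradient is $L$-Lipschitz on $\mathcal F$ and which satisfy one further condition:

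- for a box, $\|\nabla f\|\le L$ on $\mathcal F$;
- for $\mathbb R^n$, some global minimizer has norm at most $D$, where $D>0$ is fixed.

Take any $y_0\in\mathcal F\setminus\{x_0\}$ and any $\alpha>0$ with $8\alpha\|y_0-x_0\|^2\le1$. Consider the iteration
$$y_{k+1}=y_k-\alpha\nabla U(y_k),\tag{7}$$
stopped at the first point of $S_2$. By (5), each step needs at most one value of $f$ and no derivative of $f$. The method uses neither $L$ nor $D$.

**THEOREM 5.** *There are constants $C$ and $N_0$, depending only on $n,x_0,R,y_0,\alpha$ and on the box or on $D$, with the following property. If $f\in\mathcal C(L)$, $N\ge N_0$ and $y_0,\dots,y_N\in S_1$, then*
$$f(x_1^*)-\min_{\mathcal F}f\le C\,L\,N^{-2/n}.\tag{8}$$
*Hence, if $\Delta=f(x_1^*)-\min_{\mathcal F} f>0$, iteration (7) reaches $S_2$ within $\max\{N_0,\,1+(CL/\Delta)^{n/2}\}$ steps.*

*Proof.* Below, $c_1,c_2,\dots$ are positive constants with the same dependence as $C$. As long as the iterates lie in $S_1$, formula (5) gives
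$$y_{k+1}-x_0=(1-b_k)(y_k-x_0),\qquad b_k=4\alpha r_k^2\in(0,\tfrac12].$$
So the iterates are feasible, differ from $x_0$, and do not depend on $f$.

Put $v_k=r_k^{-2}$. Since $2b\le(1-b)^{-2}-1\le6b$ on $[0,\frac12]$, we have
$$8\alpha\le v_{k+1}-v_k\le24\alpha .\tag{9}$$
Let $s_k=\kappa(r_k)$. For $r_k\le R/2$, the substitution $v=s^{-2}$ in the definition of $\kappa_a$ gives
$$s_{k+1}-s_k=\frac12\int_{v_k}^{v_{k+1}}\Big(1-\frac1{R\sqrt v}\Big)v^{-1/n}\,dv ,$$
where the factor in parentheses lies in $[\frac12,1]$. By (9), for large $k$,
$$c_1k^{-1/n}\le s_{k+1}-s_k\le c_2k^{-1/n}.\tag{10}$$

Let $N$ be large and $K=\lceil N/2\rceil$. By (10), $s_N-s_K\ge c_3N^{(n-1)/n}$. Thus there is an integer $q\ge c_4N^{1/n}$ with $2nq^{n-1}\le s_N-s_K$.

Let $x^*$ be a global minimizer, with $\|x^*\|\le D$ in the unconstrained case, and put $z^*=Q(x^*)$. Lemma 1 gives $t\in[s_K,s_N]$ with
$$d\big(Q(x_0)+t\omega-z^*\big)\le2n/q .$$
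By (10), some $k\in[K,N]$ satisfies $|s_k-t|\le c_2K^{-1/n}$. By (9), $|Q(y_k)-Q(x_0)|_\infty\le c_5N^{-1/2}\le c_5N^{-1/n}$. Adding these errors, we obtain
$$d\big(Z(y_k)-z^*\big)\le c_6N^{-1/n}.\tag{11}$$

Next we claim that
$$f(P(z))-f(x^*)\le c_7L\,d(z-z^*)^2\qquad\text{if } d(z-z^*)\le c_8.\tag{12}$$
For a box, $z^*$ is an unconstrained minimizer of the periodic function $f\circ P$. The gradient of this function is Lipschitz, with constant at most a fixed multiple of $L$, and (12) follows. For $\mathbb R^n$, we have $f(x)-f(x^*)\le\frac L2\|x-x^*\|^2$, and $P$ is Lipschitz near the compact set $Q(\{\|x\|\le D\})$. This again gives (12).

Since $y_k\in S_1$, we have $f(x_1^*)\le f(P(Z(y_k)))$. Now (8) follows from (11) and (12). □

*Observation 3.* When $L$ is known, (8) is a stopping rule with a guaranteed accuracy. It also applies to the complete algorithm. Whenever $y_k\in S_2$, replace $x_1^*$ by a point with value at most $f(\xi(y_k))$, for instance the result of a local minimization of $f$, and resume (7) from $y_k$. All the points $y_0,\dots,y_k$ lie in the set $S_1$ of the new filled function. So the current $x_1^*$ satisfies (8) after $N\ge N_0$ steps of (7) in total, the local minimizations being counted separately.

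The exponent in (8) cannot be improved. The argument is the classical one of hiding a small well (Nemirovsky and Yudin, 1983). We include it because $x_1^*$ is prescribed here.

Fix a closed cube $\mathcal K$ in the interior of $\mathcal F$ with $x_1^*\notin\mathcal K$. In the unconstrained case, take it inside $\{\|x\|<D\}$. Let $\chi\ge0$ be a $C^\infty$ function that vanishes exactly on $\mathcal K$ and equals $1$ outside a bounded set. Put
$$f_0(x)=\chi(x)\|x-x_1^*\|^2 .\tag{13}$$

**THEOREM 6.** *Given $x_1^*$ and the box or $D$, there is $c>0$ with the following property. Consider any $L>0$ and any algorithm, possibly randomized, that accesses $f$ only through its values and derivatives at $N$ adaptively chosen points. Then there is $f\in\mathcal C(L)$, with strict local minimizer $x_1^*$ and*
$$f(x_1^*)-\min_{\mathcal F} f\ge cLN^{-2/n},$$
*such that, with probability at least $\frac12$, none of the $N$ points is better than $x_1^*$.*

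*Proof.* Let $q=\lceil(2N)^{1/n}\rceil$, and divide $\mathcal K$ into $q^n$ equal cubes with centers $w_j$. Fix a nonzero $C^\infty$ function $b\ge0$ supported in the interior of the translate of $\mathcal K$ centered at the origin. Put
$$f_j(x)=\lambda L\big[f_0(x)-q^{-2}b(q(x-w_j))\big].$$
For a small $\lambda>0$ independent of $q$, $j$ and $L$, each $f_j$ belongs to $\mathcal C(L)$. It has the strict local minimizer $x_1^*$, with value $0$, and its minimum is $-\lambda Lq^{-2}\max b$.

Run the algorithm on $\lambda Lf_0$. It visits the interiors of at most $N\le q^n/2$ cubes. Hence the interior of some cube, say the $j$-th, is missed with probability at least $\frac12$. On that event the run on $f_j$ is identical, and all the values found are nonnegative. □

## 5. What cannot be avoided

The function $U$ has three features that one might wish to remove. It evaluates $f$ at a point other than $x$, that point depends discontinuously on $x$ at $x_0$, and $x_0$ remains stationary. We show that all three are necessary among formulas built from finitely many values of $f$. The arguments are local perturbations in the spirit of Stephens and Baritompa (1998).

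Let $\mathcal F$ be $\mathbb R^n$ or a box, and fix $x_1^*$. Call $f$ *admissible* if it is $C^\infty$ and globally convex on $\mathbb R^n$, and if $x_1^*$ is a strict local minimizer with $f(x_1^*)=0$. The functions $\Phi$ and $\xi_i$ below may depend on $x_1^*$ and on fixed parameter values, but not on $f$. When $\mathcal F=\mathbb R^n$, the maps $\xi_i$ may take the value $\infty$.

**THEOREM 7.** *(a) Let $U_f(x)=\Phi(x,f(x))$ with $\Phi\in C^1(\mathcal F\times\mathbb R)$, and let $x_2\ne x_1^*$ be any interior point of $\mathcal F$. There is an admissible polynomial $f$ with $\min_{\mathcal F} f<0$ for which one of the following holds: $x_2$ is stationary for $U_f$ although $f(x_2)=0$, or $U_f$ has no stationary point in $\{f<0\}$.*

*In (b) and (c), let $U_f(x)=\Phi\big(x,f(\xi_1(x)),\dots,f(\xi_m(x))\big)$ with $\xi_i:\mathcal F\to\mathcal F$, and suppose that $U_f$ attains its minimum on $\mathcal F$ for every admissible $f$.*

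*(b) If the maps $\xi_i$ are continuous, there is an admissible $f$ with $\min_{\mathcal F}f<0$ such that $U_f$ has a local minimizer $\bar x$ with $f(\bar x)\ge0$ and $f(\xi_i(\bar x))\ge0$ for all $i$.*

*(c) If $U_f$ is differentiable for every admissible $f$, the same holds for arbitrary maps $\xi_i$, with a stationary point in place of a local minimizer.*

*Proof.* (a) Suppose first that $\nabla_x\Phi(x_2,0)=0$. Take an interior point $x_3\notin\{x_1^*,x_2\}$ and a small $\epsilon>0$, and let
$$f(x)=\|x-x_1^*\|^2\|x-x_2\|^2\big(\|x-x_3\|^2-\epsilon\big).$$
This polynomial is admissible and $f(x_3)<0$. Since $f(x_2)=0$ and $\nabla f(x_2)=0$, we have $\nabla U_f(x_2)=0$.

Suppose now that $\nabla_x\Phi(x_2,0)\ne0$, and let
$$f(x)=\|x-x_1^*\|^2\big(\|x-x_2\|^2-\epsilon\big).$$
For small $\epsilon>0$ this polynomial is admissible, and $\{f<0\}$ is the open ball of radius $\sqrt\epsilon$ around $x_2$. On this ball, $f$ and $\nabla f$ tend uniformly to zero as $\epsilon\to0$. Therefore
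$$\nabla U_f(x)=\nabla_x\Phi(x,f(x))+\partial_t\Phi(x,f(x))\nabla f(x)$$
tends uniformly to $\nabla_x\Phi(x_2,0)$. For small $\epsilon$ it has no zero in the ball.

(b) Let $\bar x$ be a global minimizer of $U_{f_0}$, with $f_0$ as in (13). Choose a closed ball $B\subset\mathcal K$ that contains neither $\bar x$ nor any $\xi_i(\bar x)$. Let $f=f_0-b$, where $b\ge0$ is a nonzero $C^\infty$ function supported in $B$. Then $f$ is admissible, $\min f<0$, and $f\ge0$ outside $B$.

Moreover, $U_f(x)=U_{f_0}(x)$ whenever no $\xi_i(x)$ lies in $B$. By continuity, this holds for all $x$ near $\bar x$. So $\bar x$ is a local minimizer of $U_f$.

(c) Choose $mn+1$ pairwise disjoint balls as in (b). For each coordinate $\nu$, choose a sign such that the points $x^{\nu,k}=\bar x\pm e_\nu/k$ lie in $\mathcal F$ for large $k$, where $e_\nu$ is the $\nu$-th unit vector.

Say that $\nu$ *blocks* a ball if, for every large $k$, the ball contains one of the $m$ points $\xi_i(x^{\nu,k})$. Since the balls are disjoint, each coordinate blocks at most $m$ of them. Hence some ball $B$ is blocked by no coordinate.

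Define $f$ from this ball as in (b). Then $U_f$ and $U_{f_0}$ agree at $\bar x$ and, for each $\nu$, at infinitely many of the points $x^{\nu,k}$. Thus $\nabla U_f(\bar x)=\nabla U_{f_0}(\bar x)$, and $\bar x$ is stationary for $U_f$. □

Part (a) shows that, in the classical smooth form, the parameters have to be adapted to $f$. Parts (b) and (c) show that Theorem 2 is sharp: for some objectives a stationary point must remain in $S_1$, and it can always fail to be a local minimizer only if the trial point is discontinuous.

These results concern worst-case guarantees, and we have not tested the functions numerically. Near $x_0$ the function $U$ is small and may oscillate rapidly. By Theorem 6, no construction can avoid a worst-case cost whose exponent grows linearly with $n$.
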